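# Slow Momentum, Few Rounds: The Communication Needed to Match Synchronous Training with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update optimizers save communication but often trail fully synchronous data parallelism (DDP). Iacob et al. attribute this to momentum that forgets faster than the workers communicate, and report that slow momenta (MT-DAO) remove the gap. We prove a sharp form of this claim for streaming Gaussian least squares. For $M$ workers, $T$ steps, any synchronization period and any bound on the spectrum, we determine up to logarithms the best risk of all linear first-order methods. MT-DAO with $O(\log T)$ timescales attains it.

For eigenvalues $i^{-a}$ with $1<a<2$, noiseless labels and source exponent below $1/2$, these methods match the best centralized estimator within a constant factor using $M^{a/(2-a)}$ rounds, however long training lasts. This count is tight up to powers of $\log M$. Outer momentum on Local SGD needs $\Omega(M^aT^{a-1})$ rounds. Stable inner momentum with a timescale shorter than the period does no better than a well-tuned single worker. The main tool is an inequality that holds on every instance and compares local updates with deflated conjugate gradients.

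## 1 Introduction

Methods such as Local SGD [1] and DiLoCo [2] synchronize only every $K$ steps, and they can lose accuracy relative to DDP as workers are added [3]. Iacob et al. [4] explain the loss by a *timescale mismatch*: a momentum buffer that decays within one period carries little shared information. Their optimizer, MT-DAO, mixes slow and fast momenta, and in their experiments it outperforms both fast inner momentum and outer Nesterov momentum.

Their convergence theorem does not establish this ordering. It is an upper bound whose leading term is the same for every choice of momentum. This leaves the following question.

> *How rarely can workers communicate and still match DDP, and is slow inner momentum needed to reach that limit?*

We answer it for least squares with sampled data, the usual solvable model of scaling laws. Let $\theta_n$ bound the sum of the eigenvalues beyond the $n$-th, and put $\Gamma(n)=\max_{1\le t\le n}t\theta_t$. Up to logarithms, the smallest curvature that a linear method can resolve is

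$$
\mu_\star=\frac{\Gamma(K)}{T^2}+\frac{\Gamma(MT)}{(MT)^2}. \tag{1}
$$

The period $K$ enters only through the first term.

> **Contributions**
>
> 1. **The Optimal Rate for Every Spectral Bound.** We prove (1) as a lower bound for all linear methods and attain it with MT-DAO. The result extends to hierarchical networks (Theorems 1 and 3).
> 2. **A Lower Bound on Every Instance.** Up to a factor of two, $R$ rounds of $K$ local steps do no better than $O(R\ln(eM))$ exact conjugate gradient steps with the top $K$ eigendirections solved for free (Theorem 2).
> 3. **A Round Count Independent of Training Length.** On power-law problems, matching DDP takes $M^{a/(2-a)}$ rounds up to powers of $\log M$ (Theorem 4).
> 4. **A Proof of the Timescale Mismatch.** Fast momentum, outer momentum on Local SGD, and gradient accumulation are all polynomially worse (Theorem 5).

## 2 Local Updates under Sampling Noise

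At each step $t=0,\dots,T-1$, worker $m$ draws a fresh sample $(v,y)$ with $y=\langle v,x^*\rangle+\xi$. It computes $g_t^m=v(\langle v,x_t^m\rangle-y)$. We work in the eigenbasis of $H=\mathbb E[vv^\top]$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$. Write

$$
\mathcal E(x)=\|x-x^*\|_H^2,\qquad E_i=\lambda_i(x_i^*)^2 .
$$

The *risk* of an output $\hat x$ is $\mathcal R=\mathbb E\,\mathcal E(\hat x)$.

### 2.1 Schedules and Linear Methods

In the *basic schedule*, all workers communicate after every $K$ steps, giving $R=T/K$ rounds. DDP is the case $K=1$.

More generally, take integers $1=M_0\mid M_1\mid\dots\mid M_J=M$ and $K_0\mid K_1\mid\dots\mid K_J=T$. The workers form nested groups of sizes $M_\ell$. Each group of level $\ell\ge1$ communicates after every $K_{\ell-1}$ steps. A level-$\ell$ group is therefore isolated during each window of $K_\ell$ steps. The basic schedule has the two levels $(M_\ell,K_\ell)=(1,K)$ and $(M,T)$.

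For $s<t<T$, let $\ell(s,t)$ be the least $\ell$ with $\lfloor s/K_\ell\rfloor=\lfloor t/K_\ell\rfloor$. Write $(m',s)\prec(m,t)$ if $s<t$ and the two workers share a group of level $\ell(s,t)$. This partial order records which gradients can influence which iterates.

**Definition.** A method is *linear* if

$$
x_t^m=\sum_{(m',s)\prec(m,t)}\alpha^{m,m'}_{t,s}\,g_s^{m'},\qquad \hat x=\sum_{m,s}\hat\alpha^m_s\,g_s^m,
$$

where the real coefficients are fixed before the samples are drawn.

The coefficients may have any sign and size, and may vary with time and worker. The class thus allows any number of momentum buffers, inner and outer momentum, learning-rate schedules, control variates, weight decay and iterate averaging.

### 2.2 The Challenge of Accelerating an Isolated Worker

The following heuristic explains (1). Momentum accelerates at most quadratically. A run that resolves curvature $\mu$ in $T$ steps must therefore act on curvature $\mu T^2/t^2$ within $t$ steps.

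For $t\le K$, a worker has only $t$ new samples to do this with. These can control curvatures down to about $\theta_t/t$. Pushing further creates noise, which raises the loss and in turn creates more noise. Hence $\mu\gtrsim t\theta_t/T^2$ for every $t\le K$.

Over longer times the workers pool their samples, which gives the second term of (1). An optimal method has to respect this limit at every timescale at once.

### 2.3 The Algorithm

We use the SGDM variant of MT-DAO [4], without clipping, with weight decay $\mu>0$ and tail averaging. For a longest timescale $\tau=2^N$, set

$$
\beta_j=1-2^{-j},\qquad \omega_j=\frac{2^j}{2\tau-1}\quad(0\le j\le N),\qquad \gamma=\frac1{\mu\tau^2},\qquad \eta=(2\tau-1)\gamma . \tag{2}
$$

Every timescale then has the same gain $\eta\omega_j(1-\beta_j)=\gamma$, as in aggregated momentum [5]. The index $j=0$ is the current gradient.

> **Algorithm 1.** Start with all parameters and momenta at zero. For $t=0,\dots,T-1$, on each worker $m$:
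>
> 1. Set $u_t^{j,m}=\beta_ju_{t-1}^{j,m}+(1-\beta_j)(g_t^m+\mu x_t^m)$ for every $j$.
> 2. Set $x_{t+1}^m=x_t^m-\eta\sum_j\omega_ju_t^{j,m}$.
> 3. If the worker's group communicates, average the parameters and momenta over that group.
>
> Return the average $\hat x$ of $x_t^m$ over all workers and all $T/2<t\le T$.

## 3 Convergence Guarantees and Matching Lower Bounds

**Assumption 1 (Gaussian data).** The samples are i.i.d., with $v\sim\mathcal N(0,H)$ and independent label noise $\xi\sim\mathcal N(0,\sigma^2)$.

**Assumption 2 (Spectral tails).** For a given sequence $1=\theta_0=\theta_1\ge\theta_2\ge\dots\ge0$, we have $\sum_{i>n}\lambda_i\le\theta_n$ for all $n\ge0$.

**Assumption 3 (Source condition).** For a given $r\in(0,2]$, we have $\sum_iE_i\lambda_i^{-r}\le1$.

No regularity is required of $\theta$. The case $r=1$ is the condition $\|x^*\|\le1$. "Worst case" refers to all instances, in any dimension, that satisfy the three assumptions. The positive constants $c,C$ may change from line to line and depend only on $r$ and $J$. Define

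$$
\mu_\star=\sum_{\ell=0}^J\frac{\Gamma(M_\ell K_\ell)}{(M_\ell T)^2},\qquad
\mathcal S=\inf_{n\ge1}\Big[\Big(\frac{\theta_n}n\Big)^r+\frac{\sigma^2n}{MT}\Big].
$$

For the basic schedule, $\mu_\star$ is (1). The term $\mathcal S$ is the usual statistical error.

**Theorem 1 (Optimal rate).** *Let $\sigma^2\le MT$. Every linear method has worst-case risk at least*

$$
c\Big[\Big(\frac{\mu_\star}{\ln(eM)}\Big)^r+\mathcal S\Big].
$$

*For $T\ge C$ and suitable $\tau$ and $\mu$, Algorithm 1 has worst-case risk at most*

$$
C\Big[\big(\mu_\star\ln^{12}(MT)\big)^r+\mathcal S\Big].
$$

Both halves come from bounds for individual instances. For the lower bound, define

$$
k(n)=\min\Big\{T,\ \min_\ell\Big\lceil\frac T{K_\ell}\ln\frac M{M_\ell}+\frac{eM_\ell T}n\Big\rceil\Big\}.
$$

**Theorem 2 (Deflated conjugate gradient bound).** *Under Assumption 1, every linear method satisfies, on every instance and for every $n\ge1$,*

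$$
\mathcal R\ \ge\ \frac12\min_{\deg q\le k(n),\ q(0)=1}\ \sum_{i>n}E_i\,q(\lambda_i)^2 .
$$

The minimum is the error of $k(n)$ exact conjugate gradient steps after the top $n$ eigendirections have been solved. In the basic schedule, $k(K)\le4R\ln(eM)$. The bound holds even if every coefficient is tuned with knowledge of $H$ and $x^*$.

For the upper bound, put $\nu_i=\lambda_i+\mu$ and $L_i=1+\ln(\nu_i/\mu)$. Define

$$
b_\mu=\sum_iE_i\frac{\mu^2}{\nu_i^2},\qquad D_\mu=\sum_i\frac{\lambda_i^2}{\nu_i^2},\qquad B_\mu=\sum_iE_iL_i^2\sqrt{\frac\mu{\nu_i}},
$$

$$
\chi=\sum_{\ell=0}^J\frac1{M_\ell}\sum_iL_i^4\min\big\{\sqrt{\gamma\lambda_i},\ \gamma\lambda_iK_\ell\big\}.
$$

Here $b_\mu$ and $D_\mu$ are the bias and the degrees of freedom of ridge regression. The quantity $B_\mu$ measures the initial transient, and $\chi$ measures how strongly sampling noise feeds back into the loss.

**Theorem 3 (Closing the gap).** *Under Assumption 1, if $C\le\tau\le T$ and $\chi\le c$, then Algorithm 1 satisfies*

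$$
\mathcal R\le C\Big(b_\mu+\frac{\sigma^2D_\mu}{MT}+e^{-T/(9\tau)}B_\mu\Big), \tag{3}
$$

$$
\mathcal R\le(1+C\chi)\,\mathcal R_{\rm DDP}+C\chi\,e^{-T/(9\tau)}B_\mu. \tag{4}
$$

*Here $\mathcal R_{\rm DDP}$ is the risk of the same algorithm, with the same hyperparameters, when all workers average after every step.*

Theorems 1–3 are proved in Appendices B and C.

## 4 Consequences

We apply the bounds to three questions.

- **RQ1** How many rounds does it take to match DDP?
- **RQ2** Can simpler optimizers achieve the same?
- **RQ3** What changes in a network with several tiers?

Constants may now also depend on the spectral exponent $a$. A constant $c_A$ also depends on $A\ge1$. Proofs are in Appendix D.

### 4.1 A Number of Rounds Independent of $T$ Matches DDP (RQ1)

**Theorem 4.** *Take the basic schedule, $\sigma=0$, $0<r<1/2$, and $\theta_n=n^{1-a}$ for $n\ge1$, where $1<a<2$.*

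1. *Every estimator based on all $MT$ samples, linear or not, has worst-case risk at least $c(MT)^{-ar}$.*
2. *If $R\ge C\big(M^a\ln^8(eM)\big)^{1/(2-a)}$, then Algorithm 1 with suitable $\tau,\mu$ has worst-case risk at most $C(MT)^{-ar}$.*
3. *A linear method with worst-case risk at most $A(MT)^{-ar}$ has $R\ge c_A\big(M^a/\ln(eM)\big)^{1/(2-a)}$.*
4. *Consider the single instance $\lambda_i=\frac{a-1}a\,i^{-a}$, $E_i=i^{-1-ar}$, with $d\ge120MT^3$. The guarantee in part 2 holds on it. Every linear method, however tuned, has risk at least $c(MT)^{-ar}$ on it. Risk at most $A(MT)^{-ar}$ forces*

$$
R\ge\min\Big\{\sqrt T,\ c_A\big(M^a/\ln^4(eM)\big)^{1/(2-a)}\Big\}.
$$

Theorem 1 covers label noise and all $r\le2$, at the price of powers of $\log(MT)$. The round count becomes $\max\{1,n_\star/T\}^{a/(2-a)}$, where $n_\star=\min\{MT,(MT/\sigma^2)^{1/(1+ar)}\}$ is the number of learnable directions. For $a\ge2$ we have $\Gamma\equiv1$, and one round suffices up to logarithms.

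> **Longer Runs Need No Extra Rounds:** For a fixed number of workers, the synchronization period can grow in proportion to the training length.

### 4.2 Fast Momentum and Outer Momentum Fall Short (RQ2)

We compare three families under the basic schedule.

- *Gradient accumulation* is any linear method whose query points depend only on gradients from earlier rounds.
- *Outer momentum on Local SGD* starts each round at a common point and runs plain SGD with a fixed step $\eta\in(0,2]$. The starting points and the output are arbitrary fixed linear combinations of earlier averaged displacements.
- *Fast momentum* runs steps 1–3 of Algorithm 1 with any number of buffers, any convex weights $\omega_j$, and constants $\eta>0$, $\mu\ge0$ with $\eta\mu\le1/4$. Its decay rates satisfy $0\le\beta_j\le1-1/\tau$ for an integer $\tau<K$. It outputs any fixed convex combination of iterates.

Call a method *$A$-stable* if $\mathbb E\mathcal E(x_t^m)\le A\,\mathcal E(0)$ for all $t<K$ on every instance in the class.

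**Theorem 5.** *Let $\sigma=0$, with $\theta$ and $r$ arbitrary. The worst-case risk is at least*

1. *$cR^{-2r}$ for gradient accumulation;*
2. *$c(KR^2)^{-r}$ for outer momentum on Local SGD;*
3. *$c_A\big(\Gamma(\tau)/(\tau T)\big)^r$ for $A$-stable fast momentum.*

The ratio $\Gamma(n)/n$ is nonincreasing, because $(n+1)\theta_{n+1}\le\frac{n+1}n\,n\theta_n$. The third bound is therefore at least $c_A(\Gamma(T)/T^2)^r$. This is the rate of a single worker, whatever the value of $M$. In the setting of Theorem 4 we obtain the following comparison.

| Method | Rounds needed for risk $O((MT)^{-ar})$ |
|---|---|
| Stable fast momentum | Unattainable as $M\to\infty$ |
| Gradient accumulation | $\Omega((MT)^{a/2})$ |
| Outer momentum on Local SGD | $\Omega(M^aT^{a-1})$ |
| MT-DAO with weights (2) | $M^{a/(2-a)}\,\mathrm{polylog}\,M$ suffice |
| Any linear method | At least $M^{a/(2-a)}/\mathrm{polylog}\,M$ |

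> **Momentum Must Outlast a Round:** Short-lived momentum cannot exploit the other workers, and outer momentum alone does not accelerate within a round. Multi-timescale inner momentum does both.

### 4.3 Each Network Tier Contributes One Term (RQ3)

Suppose that $G$ datacenters each run $M/G$ workers synchronously and communicate with one another $R$ times. The levels are $(1,1)$, $(M/G,T/R)$ and $(M,T)$. For $\theta_n=n^{1-a}$ with $1<a<2$,

$$
\mu_\star=T^{-2}+(MT)^{-a}\big(1+G^aR^{a-2}\big).
$$

> **Wide-Area Cost Depends on the Number of Sites:** Up to logarithms, $G^{a/(2-a)}$ cross-datacenter rounds match DDP, regardless of the size of each datacenter.

## 5 Related Work

Under bounded gradient variance, accelerated Local SGD is optimal for quadratics with a single round [6]. For general smooth convex functions, local steps cannot beat the better of minibatching and a single machine, up to logarithms [7]. Neither model includes noise that grows with the loss.

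The closest distributed result is by Novoselov et al. [8]. For quadratics under weak growth, with normalized constants, they obtain the minimax rate $1/(KR^2)+1/(MT)$ up to logarithms. They attain it by outer acceleration of Local SGD. Formula (1) gives this expression when $\theta_n\equiv1$ and $r=1$. Their lower bound covers all algorithms and uses a specially designed sampling law. Ours covers linear methods on Gaussian data, and shows that outer acceleration of Local SGD stops being optimal under power-law decay. Outer momentum is also analyzed in [9, 10], and the effect of topology on sampling noise in [11].

For a single synchronous stream, acceleration of least squares is studied in [12–14]. The closest work is by Yarotsky [15], who accelerates SGD on power-law spectra with a fractional memory kernel approximated by geometric timescales. Our use of a transfer function and Parseval's identity follows that work, and the weights (2) are those of Lucas et al. [5]. Convolution equations for the risk appear in [16], and tail averaging for least squares in [17]. Our upper bound adds the analysis of noise over the finite windows in which workers are isolated.

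Our lower bound combines the communication graphs of [18] with Hoeffding's orthogonal decomposition [19] and classical polynomial inequalities. Conjugate gradient rates on discrete power-law spectra, without deflation, are given in [20]. We are not aware of an earlier reduction of local updates to deflated conjugate gradients.

## 6 Conclusion

On Gaussian least squares, infrequent communication costs linear methods the single term $\Gamma(K)/T^2$, up to logarithms. Multi-timescale momentum with plain averaging attains this limit, while fast momentum and outer momentum on Local SGD miss it by polynomial factors. The timescale hypothesis of [4] therefore holds in this model. Extending the result to adaptive preconditioners and non-quadratic losses remains open.

# Appendix

## A Limitations

The results concern expected risk on quadratic losses with identically distributed Gaussian data. There are no experiments.

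The communication lower bounds apply to single-pass linear methods. They do not cover sample reuse, clipping or Adam's data-dependent scaling. A fixed preconditioner is covered by a change of variables.

Algorithm 1 stores and sends $O(\log T)$ vectors per round, whereas the experiments in [4] use one slow first-momentum buffer. The logarithmic exponents are not optimized.

## B Lower Bounds for Linear Methods

**Step 1 (chain expansion).** Given the features, the output is affine in the label noise, which is centered and independent of them. Label noise therefore only increases the risk, and we take $\sigma=0$ until Step 6.

For a sample $w=(m,t)$ with feature $v_w$, put $A_w=v_wv_w^\top$. A *chain* is a set of samples totally ordered by $\prec$. Let $G_j$ be the number of chains with $j$ elements, so $G_0=1$. Unrolling the method gives

$$
x^*-\hat x=\sum_{W=(w_1\prec\dots\prec w_l)}\alpha_W\,A_{w_l}\cdots A_{w_1}x^*,\qquad \alpha_\emptyset=1,
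$$

with deterministic $\alpha_W$. Define $p(\lambda)=\sum_W\alpha_W\lambda^{|W|}$. Then $p(0)=1$ and $x^*-\mathbb E\hat x=p(H)x^*$.

Substitute $A_w=H+Z^w$, and collect terms by the subchain $S=(s_1\prec\dots\prec s_j)$ on which a factor $Z$ is chosen. Coordinate $i_j$ of the term for $S$ is

$$
\sum_{i_0,\dots,i_{j-1}}Q_S(\lambda_{i_0},\dots,\lambda_{i_j})\,Z^{s_j}_{i_ji_{j-1}}\cdots Z^{s_1}_{i_1i_0}\,x^*_{i_0}. \tag{5}
$$

Here $Q_S(y_0,\dots,y_j)=\sum_{W\supseteq S}\alpha_W\,y_0^{n_0}\cdots y_j^{n_j}$, where $n_0,\dots,n_j$ count the elements of $W$ in the successive gaps of $S$.

For a fixed $W$ of length $l$, summing over its $j$-element subchains produces each monomial of degree $l-j$ once. That sum is the $j$-th divided difference of $\lambda^l$. Writing $p[\cdots]$ for divided differences, with repeated nodes allowed, we get

$$
\sum_{|S|=j}Q_S(y_0,\dots,y_j)=p[y_0,\dots,y_j]. \tag{6}
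$$

**Step 2 (orthogonality).** The $Z^w$ are independent and centered, so terms with different $S$ are orthogonal. For Gaussian features,

$$
\mathbb E[Z_{il}Z_{il'}]=\lambda_i\lambda_l\,(1+\mathbf 1_{i=l})\,\mathbf 1_{l=l'} .
$$

Two index paths in (5) share their endpoint $i_j$. Applying this identity backwards from the endpoint shows that distinct paths are orthogonal. Hence

$$
\mathcal R\ge\sum_j\sum_{|S|=j}\ \sum_{i_0,\dots,i_j}E_{i_0}\lambda_{i_1}^2\cdots\lambda_{i_j}^2\,Q_S(\lambda_{i_0},\dots,\lambda_{i_j})^2 .
$$

Cauchy–Schwarz over $S$, together with (6), gives

$$
\mathcal R\ge\sum_j\frac1{G_j}\sum_{i_0,\dots,i_j}E_{i_0}\lambda_{i_1}^2\cdots\lambda_{i_j}^2\,p[\lambda_{i_0},\dots,\lambda_{i_j}]^2 . \tag{7}
$$

We omit indices $j$ with $G_j=0$. For these, $\deg p<j$ and the divided differences vanish.

**Step 3 (interpolation at random eigenvalues).** Fix $n<d$ and $k\ge1$, and put $\varepsilon=\sum_{j>k}G_jn^{-j}$. Draw $y_1,y_2,\dots$ independently and uniformly from the list $\lambda_1,\dots,\lambda_n$. Let $q$ be the Hermite interpolant of $p$ at $0,y_1,\dots,y_k$. Then $\deg q\le k$, $q(0)=1$, and

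$$
p(\lambda)-q(\lambda)=p[\lambda,y_1,\dots,y_k,0]\ \lambda\prod_{l\le k}(\lambda-y_l).
$$

Newton's expansion in the last argument is the finite sum

$$
p[\lambda,y_1,\dots,y_k,0]=\sum_{j>k}p[\lambda,y_1,\dots,y_j]\prod_{k<l<j}(-y_l).
$$

For $0\le\lambda\le\lambda_n$ we have $|\lambda-y_l|\le y_l$ and $\lambda\le y_j$. Therefore

$$
|p(\lambda)-q(\lambda)|\le\sum_{j>k}\Delta_j(\lambda),\qquad \Delta_j(\lambda)=|p[\lambda,y_1,\dots,y_j]|\,y_1\cdots y_j .
$$

Put $Y(\lambda)=\sum_{j>k}n^jG_j^{-1}\,\mathbb E\Delta_j(\lambda)^2$. Cauchy–Schwarz gives $\mathbb E(p-q)^2\le\varepsilon Y$ and $\mathbb Eq^2\le(1+\varepsilon)(p^2+Y)$ on $[0,\lambda_n]$.

In (7), keep only $i_0>n$ and $i_1,\dots,i_j\le n$, with $j=0$ or $j>k$. This gives $\sum_{i>n}E_i(p^2+Y)(\lambda_i)\le\mathcal R$. Thus

$$
\mathbb E\sum_{i>n}E_i(p-q)^2(\lambda_i)\le\varepsilon\mathcal R,\qquad
\mathbb E\sum_{i>n}E_i\,q(\lambda_i)^2\le(1+\varepsilon)\mathcal R. \tag{8}
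$$

If $\lambda_1=\dots=\lambda_n$, then $q$ is deterministic and does not depend on the remaining eigenvalues.

**Step 4 (counting chains).** Fix a level $\ell$. Within each window of $K_\ell$ steps, a chain stays in one of the $M/M_\ell$ groups. That group has $M_\ell K_\ell$ samples in the window. So for $z>0$,

$$
\sum_jG_jz^j\le\Big[\frac M{M_\ell}(1+z)^{M_\ell K_\ell}\Big]^{T/K_\ell}.
$$

Taking $z=e/n$ yields

$$
\varepsilon\le e^{-k}\sum_jG_j(e/n)^j\le\exp\Big(\frac T{K_\ell}\ln\frac M{M_\ell}+\frac{eM_\ell T}n-k\Big). \tag{9}
$$

Also $\varepsilon=0$ when $k\ge T$. Hence $\varepsilon\le1$ at $k=k(n)$, and (8) proves Theorem 2. ∎

**Step 5 (the optimization term of Theorem 1).** Take $n$ with $\theta_n>0$ and put $\Lambda=\theta_n/(2n)$. For $0<\lambda\le\Lambda$, consider

$$
H=\operatorname{diag}(\Lambda I_n,\lambda),\qquad E_1=\dots=E_n=0,\qquad E_{n+1}=\lambda^r. \tag{10}
$$

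The trace is at most $\theta_n$ and the dimension is $n+1$, so Assumptions 2 and 3 hold. The polynomial $q$ is the same for all these instances.

Take $k=k(n)$. Lemma 6 below gives $\lambda\in[\Lambda/(4k^2),\Lambda]$ with $q(\lambda)^2\ge1/25$. By (8), the worst-case risk is at least

$$
\frac1{50}\Big(\frac{\theta_n}{8n\,k(n)^2}\Big)^r .
$$

Fix $\ell$ and put $n_\ell=\lceil M_\ell K_\ell/\ln(eM)\rceil\le M_\ell K_\ell$. For all $n\le n_\ell$ we have $k(n)\le6M_\ell T/n$. If $n_\ell=1$, this follows from $k(1)\le T$. Otherwise it follows from $n_\ell\le2M_\ell K_\ell/\ln(eM)$.

Maximizing over $n\le n_\ell$ gives risk at least $c\big(\Gamma(n_\ell)/(M_\ell T)^2\big)^r$. Since $\Gamma(n)/n$ is nonincreasing, $\Gamma(n_\ell)\ge\Gamma(M_\ell K_\ell)/\ln(eM)$. Maximizing over $\ell$ gives the claimed term.

**Step 6 (the statistical term).** This is Assouad's argument. If $\sigma=0$, then $\mathcal S=0$, so let $\sigma>0$. For $n$ with $\theta_n>0$, take $H=(\theta_n/n)I_n$. Give $x^*$ independent uniform signs, with

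$$
E_i=\min\{(\theta_n/n)^r/n,\ \sigma^2/(4MT)\}.
$$

Flipping one sign changes the law of the data by Kullback–Leibler divergence $2MTE_i/\sigma^2\le1/2$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. Its worst-case risk is therefore at least

$$
\tfrac1{16}\min\{(\theta_n/n)^r,\ \sigma^2n/(MT)\}.
$$

This bound is trivial when $\theta_n=0$. Let $n_0\ge1$ be the largest $n$ with $(\theta_n/n)^r\ge\sigma^2n/(MT)$. The bounds at $n_0$ and $n_0+1$ control, up to constants, both terms in the definition of $\mathcal S$ at $n_0+1$. This completes the lower bound of Theorem 1. ∎

### B.1 Key Lemma

Put $\bar y_0=1/4$ and $\bar y_j=j^2$ for $j\ge1$.

**Lemma 6.** *Let $k\ge1$ and $0<y_0<\dots<y_k$, with $y_j/y_{j-1}\ge\bar y_j/\bar y_{j-1}$ for all $j$. If $\deg q\le k$ and $q(0)=1$, then*

$$
\sum_{j=0}^k\frac{q(y_j)^2}{(j+1)^2}\ge\frac1{15}.
$$

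*In particular, for every $\Lambda>0$, some $y\in[\Lambda/(4k^2),\Lambda]$ has $q(y)^2\ge1/25$.*

*Proof.* Lagrange interpolation gives $1\le\sum_j\pi_j|q(y_j)|$, where $\pi_j=\prod_{l\ne j}|1-y_j/y_l|^{-1}$. Increasing the ratios between consecutive nodes decreases every $\pi_j$. It therefore suffices to bound these weights at the nodes $\bar y_j$.

There, Wallis's product gives $\pi_0\le\pi/2$. For $j\ge1$,

$$
\pi_j=\frac1{4j^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{4j^2-1}.
$$

Thus $\pi_j\le3/(j+1)^2$ for all $j$. Cauchy–Schwarz and $9\pi^2/6<15$ prove the first claim. For the second, take $y_j=\Lambda\bar y_j/k^2$ and use $15\pi^2/6<25$. ∎

## C Convergence Analysis of Algorithm 1

**Auxiliary notation.** Put $\gamma_j=\eta\omega_j(1-\beta_j)$ and $\phi_t=\eta\sum_j\omega_j(1-\beta_j^t)$ for $t\ge1$. For $\nu>0$, define the power series

$$
\Phi(z)=\sum_{t\ge1}\phi_tz^t=\sum_j\frac{\gamma_jz}{(1-z)(1-\beta_jz)},
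$$

$$
h(z)=\frac{\Phi(z)}{1+\nu\Phi(z)}=\sum_{t\ge1}h_t(\nu)z^t,\qquad
P(z)=\frac{1-\nu h(z)}{1-z}=\sum_{t\ge0}P_t(\nu)z^t .
$$

At curvature $\nu$, $P_t$ is the response to a unit initial error and $-h_t$ is the response to a unit gradient perturbation. They satisfy

$$
P_t=1-\nu\sum_{s\le t}h_s=1-\nu\sum_{0\le s<t}\phi_{t-s}P_s. \tag{11}
$$

Set $P_t=1$ and $h_t=0$ for $t\le0$. Let $\rho=1+1/(8\tau)$, so that $\rho^{-T}\le e^{-T/(9\tau)}$.

Under the hypotheses of Theorem 3, Lemma 8 below applies to every $\nu_i$. If $\lambda_i\ge\mu$, the level-zero term of $\chi$ gives $L_i^2\gamma\nu_i\le2\chi$. If $\lambda_i<\mu$, then $L_i\sqrt{\gamma\nu_i}\le3/\tau$.

**Step 1 (mean and fluctuation).** Let $x_\mu=(H+\mu I)^{-1}Hx^*$, so that $\mathcal E(x_\mu)=b_\mu$. Write

$$
g_t^m+\mu x_t^m=(H+\mu I)(x_t^m-x_\mu)+\zeta_t^m .
$$

The $\zeta_t^m$ are martingale differences and are orthogonal across times and workers. By the Gaussian fourth-moment formula, coordinate $i$ has conditional variance

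$$
\Sigma_i(x_t^m),\qquad \Sigma_i(x)=\lambda_i\big(\sigma^2+\mathcal E(x)+\lambda_i(x_i-x_i^*)^2\big).
$$

Apart from $\zeta$, all workers apply the same affine map to their state, and this map commutes with averaging. The averaging operations between steps $s$ and $t$ compose to the average over a group of level $\ell(s,t)$. With $\bar x_t=\mathbb Ex_t^m$, we get $\bar x_t-x_\mu=-P_t(H+\mu I)x_\mu$ and, for $t<T$,

$$
x_t^m-\bar x_t=-\sum_{s<t}h_{t-s}(H+\mu I)\,\frac1{M_{\ell(s,t)}}\sum_{m':\,(m',s)\prec(m,t)}\zeta_s^{m'} . \tag{12}
$$

Put $X_t=\|\bar x_t-x_\mu\|_H^2$ and $V_t=\mathbb E\|x_t^m-\bar x_t\|_H^2$. By symmetry, $V_t$ does not depend on $m$. We have

$$
0\le\mathbb E\Sigma_i(x_t^m)-\Sigma_i(\bar x_t)\le2\lambda_iV_t, \tag{13}
$$

$$
\mathcal E(\bar x_t)\le2b_\mu+2X_t,\qquad b_\mu\le2\mathcal E(\bar x_t)+2X_t . \tag{14}
$$

Since $X_t\le\sum_iE_iP_t(\nu_i)^2$, Lemma 8 gives $\sum_t\rho^{2t}X_t\le C\tau B_\mu$.

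**Step 2 (noise feedback).** Define

$$
\kappa_t=\sum_\ell\frac{\mathbf 1_{t\le K_\ell}}{M_\ell}\sum_i\lambda_i^2h_t(\nu_i)^2 .
$$

Lemma 8 and $\lambda_i\le\nu_i$ give $\sum_t\rho^{2t}\kappa_t\le C\chi\le1/4$. Since $t-s<K_{\ell(s,t)}$, equations (12)–(14) imply

$$
V_t\le\sum_{s<t}\kappa_{t-s}\big(\sigma^2+4b_\mu+4X_s+2V_s\big).
$$

Iterating this inequality produces the kernel $\tilde\kappa=\sum_{j\ge1}2^{j-1}\kappa^{*j}$. Sums weighted by $\rho^{2t}$ multiply under convolution, so $\sum_t\rho^{2t}\tilde\kappa_t\le C\chi$. With $X'=4\tilde\kappa*X$, it follows that

$$
V_t\le C\chi(\sigma^2+b_\mu)+X'_t,\qquad \sum_t\rho^{2t}(X_t+X'_t)\le C\tau B_\mu . \tag{15}
$$

**Step 3 (the averaged output).** Let $T_0=\lfloor T/2\rfloor$. Communication preserves the average over all workers. By (11),

$$
\hat x-\mathbb E\hat x=-\sum_{s<T}\bar h_s(H+\mu I)\frac1M\sum_m\zeta_s^m,\qquad
\nu\bar h_s(\nu)=\frac{P_{T_0-s}(\nu)-P_{T-s}(\nu)}{T-T_0}.
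$$

Put $F_s=M^{-1}\sum_i\lambda_i^2\bar h_s(\nu_i)^2$. We have

$$
\min\{\sqrt{\gamma\lambda_i},\gamma\lambda_iT\}\ge\tau^{-1}\min\{1,\lambda_i/\mu\}\ge T^{-1}\lambda_i^2/\nu_i^2 .
$$

The top-level term of $\chi$ therefore gives $D_\mu\le\sum_iL_i^3\lambda_i^2/\nu_i^2\le\chi MT$. The two pointwise bounds on $P_t$ in Lemma 8 now give $F_s\le CD_\mu/(MT^2)$ and $F_s\le C\chi\rho^{2s-T}/T$. With (15),

$$
\sum_{s<T}F_s\le\frac{CD_\mu}{MT}\le C\chi,\qquad \sum_{s<T}F_s(X_s+X'_s)\le C\chi\rho^{-T}B_\mu . \tag{16}
$$

By convexity, (14) and (15), we also have $\mathcal E(\mathbb E\hat x)\le2b_\mu+C\rho^{-T}B_\mu$.

**Step 4 (proof of Theorem 3).** The quantity

$$
\mathcal R_0=\mathcal E(\mathbb E\hat x)+\frac1M\sum_{s<T}\sum_i\lambda_i\bar h_s(\nu_i)^2\,\Sigma_i(\bar x_s)
$$

does not depend on the schedule. By (13), every schedule satisfies

$$
\mathcal R_0\le\mathcal R\le\mathcal R_0+2\sum_sF_sV_s .
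$$

The second term of $\mathcal R_0$ lies between $\sum_sF_s(\sigma^2+\mathcal E(\bar x_s))$ and twice that sum. Combining the upper estimate with (14)–(16) proves (3).

Next, (15), the second inequality of (14), and (16) give

$$
\sum_sF_sV_s\le C\chi\sum_sF_s\big(\sigma^2+\mathcal E(\bar x_s)\big)+C\chi\rho^{-T}B_\mu\le C\chi\big(\mathcal R_0+\rho^{-T}B_\mu\big).
$$

Since $\mathcal R_0\le\mathcal R_{\rm DDP}$, this proves (4). ∎

**Step 5 (the upper bound of Theorem 1).** Put $\mathsf L=\ln(MT)$. Let $\tau$ be the largest power of two not exceeding $T/(36\ln T)$. For any $\mu\ge\mu_\star\ge T^{-2}$, we have $L_i\le C\mathsf L$.

Cauchy–Schwarz on the blocks $2^l<i\le2^{l+1}$ gives

$$
\sum_{i\le n}\sqrt{\lambda_i}\le1+\sum_{l\ge0:\,2^l<n}\sqrt{2^l\theta_{2^l}}\le(2+\log_2n)\sqrt{\Gamma(n)} .
$$

Split level $\ell$ of $\chi$ at the index $M_\ell K_\ell$. Use the square root up to that index and the linear term beyond it. The level contributes at most

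$$
C\mathsf L^4\big(\mathsf L\sqrt{u_\ell}+u_\ell\big),\qquad u_\ell=\frac{\gamma\,\Gamma(M_\ell K_\ell)}{M_\ell^2}\le\frac{C\mathsf L^2\mu_\star}\mu .
$$

Thus $\chi\le c$ whenever $\mu\ge C\mathsf L^{12}\mu_\star$.

For any $n$, take $\mu=\max\{C\mathsf L^{12}\mu_\star,\theta_n/n\}$. Then $b_\mu\le\mu^r$ and $D_\mu\le n+\theta_n/\mu\le2n$. Also $B_\mu\le C\sum_iE_i\le C$ and $e^{-T/(9\tau)}\le T^{-4}\le\mu^r$. Substituting in (3) and optimizing over $n$ completes the proof. ∎

### C.1 Key Lemmas

**Lemma 7.** *For any $\beta_j\in[0,1)$ and $\gamma_j\ge0$ with $\nu\sum_j\gamma_j\le1$, we have $P_t(\nu)^2\le2$ for all $t$.*

*Proof.* Discard indices with $\gamma_j=0$. The sequence is generated by

$$
v_t^j=\beta_jv_{t-1}^j+\gamma_j\nu P_t,\qquad P_{t+1}=P_t-\sum_jv_t^j,\qquad v_{-1}^j=0 .
$$

Let $U_t=\sum_j\frac{1+\beta_j}{2\gamma_j}(v_t^j)^2+\nu P_tP_{t+1}$. Substitution gives

$$
U_t-U_{t-1}=-\sum_j\frac{1-\beta_j}{2\gamma_j}(v_t^j+v_{t-1}^j)^2\le0 .
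$$

Hence $U_t\le U_{-1}=\nu$. By Cauchy–Schwarz, $\sum_j(v_t^j)^2/\gamma_j\ge\nu(P_t-P_{t+1})^2$. So $U_t\ge\frac\nu2(P_t^2+P_{t+1}^2)$. ∎

**Lemma 8.** *Use the weights (2). For $\nu\ge\mu$, put $\Omega=\sqrt{\gamma\nu}$ and $L=1+\ln(\nu/\mu)$. If $L\Omega\le c$, then for all integers $k\ge1$ and $t$,*

$$
\sum_{s=1}^k\rho^{2s}(\nu h_s)^2\le CL^4\min\{\Omega,\Omega^2k\},\qquad
\sum_{s\ge0}\rho^{2s}P_s^2\le\frac{CL^2}\Omega,\qquad
P_t^2\le\min\{2,\ CL^3\rho^{-2t}\}.
$$

*Proof.* Put $\delta_j=2^{-j}$ and $w=|1-z|$. Note that $\Omega\tau=e^{(L-1)/2}\ge1$.

For $|z|\le\rho$, we have $|1-\beta_jz|\ge1-\beta_j\rho\ge7\delta_j/8$. It follows that $w\le|1-\beta_jz|+\delta_j\rho\le3|1-\beta_jz|$. Therefore

$$
|\Phi(z)|\le\frac{C\gamma}w\sum_j\frac1{\max\{\delta_j,w\}}\le\frac{C\gamma}{w^2}\ln(e+w\tau). \tag{17}
$$

Direct calculation gives

$$
\operatorname{Im}\Phi(z)=\frac{\gamma\operatorname{Im}z}{w^2}\sum_j\frac{1-\beta_j|z|^2}{|1-\beta_jz|^2},\qquad 1-\beta_j|z|^2\ge\frac{\delta_j}2 . \tag{18}
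$$

Since $\ln(e+w\tau)\le L\ln(e+w/\Omega)$, (17) gives $|\nu\Phi|\le C_0L\Omega/w$ whenever $w\ge\Omega$, for an absolute constant $C_0\ge1$. Put $w_0=2C_0L\Omega$, and choose $c$ so that $w_0\le1$. We consider three regions.

*(a) $|z|\le\rho$ and $w\ge w_0$.* Here $|\nu\Phi|\le1/2$, so $|\nu h|\le2|\nu\Phi|\le w_0/w$.

*(b) $1\le|z|\le\rho$ and $0<w\le1/(4\tau)$.* Each $1-\beta_jz$ lies within $\delta_j/4$ of $\delta_j$. Its reciprocal therefore has real part at least $4/(5\delta_j)$. Hence

$$
|\nu\Phi|\ge\frac{4\Omega^2\tau}{5w}\ge\frac{4\Omega}{5w}\ge\frac{16}5 .
$$

It follows that $|\nu h|\le2$ and $|1+\nu\Phi|\ge\Omega/(2w)$.

*(c) $|z|=\rho$ and $1/(4\tau)<w<w_0$.* Here $\operatorname{Re}z>0$ and $|\arg z|\ge w-(\rho-1)\ge w/2$. So $|\operatorname{Im}z|\ge w/\pi$. Choose $j$ with $w\le\delta_j\le4w$, so that $|1-\beta_jz|\le2\delta_j$. Keeping only this term in (18) gives $|\operatorname{Im}\Phi|\ge\gamma/(32\pi w^2)$. Consequently,

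$$
|\nu h|\le\frac{|\Phi|}{|\operatorname{Im}\Phi|}\le C\ln(e+w_0\tau)\le CL,\qquad |1+\nu\Phi|\ge\frac{\Omega^2}{32\pi w^2}.
$$

The function $1+\nu\Phi$ has no zero in $|z|\le\rho$. Nonreal zeros are excluded by (18). Real zeros are excluded on $[-\rho,0)$ by (a), on $[0,1)$ by $\Phi\ge0$, and on $(1,\rho]$ by (b). Also $\nu h(1)=1$. Thus $h$ and $P$ are analytic on the closed disc.

The three regions cover the boundary circle, so the maximum principle gives $|\nu h|\le CL$ throughout the disc. Combine this with (a)–(c) and the identity $1-\nu h=(1+\nu\Phi)^{-1}$ to get

$$
|\nu h(z)|\le CL^2\min\{1,\Omega/w\}\quad(|z|\le\rho),\qquad
|P(z)|\le\frac{CL}\Omega\min\{1,\Omega/w\}\quad(|z|=\rho).
$$

For $|z|\ge1/2$ we have $w^2\ge(1-|z|)^2+(\arg z)^2/5$. Parseval's identity on $|z|=\rho$ now gives

$$
\sum_s\rho^{2s}(\nu h_s)^2\le CL^4\Omega,\qquad \sum_{s\ge0}\rho^{2s}P_s^2\le CL^2/\Omega .
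$$

This proves the second claim, and the first when $\Omega k\ge1$. If $\Omega k<1$, then $k<\tau$ and $\rho^{2k}\le2$. Parseval's identity on $|z|=1-1/(2k)$ then gives the bound $CL^4\Omega^2k$.

For $t\ge0$, telescoping and Cauchy–Schwarz give

$$
P_t^2=\sum_{s>t}\nu h_s(P_{s-1}+P_s)\le CL^3\rho^{-2t}.
$$

For $t<0$ this bound is immediate. Finally, $\nu\sum_j\gamma_j\le4|\nu\Phi(-1)|\le w_0\le1$, so Lemma 7 gives $P_t^2\le2$. ∎

## D Proofs of the Consequences

### D.1 Proof of Theorem 4

**Part 1.** Take $n=2MT$ and $H=n^{-a}I_n$. Draw $x^*$ uniformly from the sphere $\|x^*\|_H^2=n^{-ar}$. Given the data, the component of $x^*$ orthogonal to all features has a symmetric law. On average this component carries half of $\|x^*\|_H^2$. Every estimator therefore has average risk at least $n^{-ar}/2$.

**Part 2.** Let $\tau$ be the power of two in $(T/2,T]$. The hypothesis on $R\le T$ ensures that $\tau\ge C$. Take $\mu=A_0(MT)^{-a}$ for a large constant $A_0$. Then $\gamma\le4M^aT^{a-2}/A_0$.

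Assumption 2 gives $n\lambda_{2n}\le n^{1-a}$, and hence $\lambda_i\le9i^{-a}$. Fix a level and put $n=M_\ell K_\ell$ and $Q=MT/n$. Then

$$
L_i\le C\ln(eQ)\,\big(1+\max\{0,\ln(n/i)\}\big).
$$

Since $a<2$, we have $\sum_{i\le n}(1+\ln(n/i))^4\,i^{-a/2}\le Cn^{1-a/2}$. Splitting the sum at $n$, this level contributes at most

$$
C\ln^4(eQ)\,(\sqrt u+u),\qquad u=\gamma n^{2-a}/M_\ell^2,
$$

to $\chi$. At level $(M,T)$ we have $Q=1$ and $u\le4/A_0$. At level $(1,K)$ we have $Q=MR$ and $u\le4M^aR^{a-2}/A_0$.

With a large enough constant, the hypothesis on $R$ implies $R^{2-a}\ge M^a\ln^8(eMR)$. Thus $\chi\le C/\sqrt{A_0}\le c$.

For any $r'<1/2$, the definitions give

$$
b_\mu+B_\mu\le C_{r'}\sum_iE_i(\mu/\nu_i)^{r'} . \tag{19}
$$

With $r'=r$, Assumption 3 bounds this by $C\mu^r$. Now apply (3).

**Part 3.** Here $\Gamma(K)/T^2=T^{-a}R^{a-2}$. The claim follows from the lower bound of Theorem 1.

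**Part 4.** The instance satisfies Assumption 2, so the bound on $\chi$ is unchanged. For $r<r'<1/2$, the sum in (19) is at most $C\sum_ii^{-1-ar}\min\{1,\mu i^a\}^{r'}\le C\mu^r$. This proves the upper bound.

For the lower bounds, fix $n\le MT$ and $k=k(n)\le T$. Put $w_j=(j+1)^{-2}$ and define

$$
I_k=n+k,\qquad I_{j-1}=\big\lceil(1+w_j)(\bar y_j/\bar y_{j-1})^{1/a}I_j\big\rceil .
$$

Each rounding costs a factor of at most $1+1/k$. So $I_0\le e^2(n+k)(2k)^{2/a}\le d/2$.

The integer intervals $[I_j,(1+w_j)I_j]$, for $0\le j\le k$, are disjoint and lie in $(n,d]$. The $j$-th contains at least $w_jI_j$ indices, so the sum of $E_i$ over it is at least $cw_jI_0^{-ar}$.

Given $q$, choose in each interval an eigenvalue $y_j$ that minimizes $q^2$. These nodes satisfy the ratio condition of Lemma 6. Theorem 2 then yields

$$
\mathcal R\ge cI_0^{-ar}\ge c\big((n+k)^ak^2\big)^{-r}.
$$

For $n=MT$ we have $k\le3$, so $\mathcal R\ge c(MT)^{-ar}$.

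For $n=K$ we have $k\le4R\ln(eM)$. If $R\le\sqrt T$, then $R\le K$, and so $\mathcal R\ge c\big(T^aR^{2-a}\ln^4(eM)\big)^{-r}$. Comparing with $A(MT)^{-ar}$ proves the last claim. ∎

### D.2 Proof of Theorem 5

For $0<\lambda\le1$, the one-dimensional instance $H=\lambda$, $E_1=\lambda^r$ is in the class. On it, Jensen's inequality gives

$$
\mathcal R\ge\lambda^rp(\lambda)^2. \tag{20}
$$

**Part 1.** Only chains with at most one sample per round have nonzero coefficients, so $\deg p\le R$. Apply Lemma 6 with $\Lambda=1$, and then (20).

**Part 2.** The mean displacement in a round started at $x$ is $-f(\lambda)(x-x^*)$, where $f(\lambda)=1-(1-\eta\lambda)^K$. Hence $p=q\circ f$ with $\deg q\le R$ and $q(0)=1$.

Put $\bar\lambda=\min\{1,1/(\eta K)\}\ge1/(2K)$. On $[0,\bar\lambda]$ we have $f(\lambda)\le\eta K\lambda$. Also $f(\bar\lambda)\ge\eta K\bar\lambda/2$.

By Lemma 6 and continuity, some $\lambda\le\bar\lambda$ has $p(\lambda)^2\ge1/25$ and $f(\lambda)\ge f(\bar\lambda)/(4R^2)$. Then $\lambda\ge1/(16KR^2)$, and (20) applies.

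**Part 3.** Let $p_t$ be the polynomial $p$ associated with the iterate at time $t$. With $\nu=\lambda+\mu$, (11) gives

$$
1-p_t(\lambda)=\frac\lambda\nu\big(1-P_t(\nu)\big)=\lambda\sum_{0\le s<t}\phi_{t-s}P_s(\nu). \tag{21}
$$

*Step 1 (the method moves before its first communication).* Let $S_t=\phi_1+\dots+\phi_t$. We have $\phi_t\le\eta$ and $\phi_{t+1}\le2\phi_t$. Also

$$
S_\tau\ge\eta\sum_{s=1}^\tau(1-e^{-s/\tau})\ge\eta\tau/4 .
$$

Let $t_1\ge1$ be the largest $t\le\tau$ with $\mu S_t\le1/4$. If $t_1<\tau$, then $3S_{t_1}\ge S_{t_1+1}>1/(4\mu)$. In either case,

$$
\lambda':=\frac1{4S_{t_1}}\le\max\Big\{\frac1{\eta\tau},\ 3\mu\Big\}.
$$

Since $(\lambda'+\mu)S_{t_1}\le1/2$, induction in (11) gives $P_s(\lambda'+\mu)\in[1/2,1]$ for $s\le t_1$. By (21), $1-p_{t_1}(\lambda')\ge1/8$.

*Step 2 (stability limits this movement).* Because $t_1<K$, the iterate $x_{t_1}^m$ is the output of a single-worker linear method with at most $\tau$ steps. Fix $n\le\tau$ with $\theta_n>0$, and take $k=\lceil e\tau/n+\ln(256A)\rceil$. By (9), $\varepsilon\le1/(256A)$.

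Apply (8) to the instances (10) and use stability. This gives $|p_{t_1}-q|\le1/16$ and $q^2\le2A$ on $[0,\Lambda]$, where $\Lambda=\theta_n/(2n)$. Markov's polynomial inequality then gives $|q'|\le2\sqrt{2A}\,k^2/\Lambda$ on that interval.

If $\lambda'\le\Lambda$, then $1/16\le|1-q(\lambda')|\le2\sqrt{2A}\,k^2\lambda'/\Lambda$. So in all cases

$$
\lambda'\ge c_A\Lambda/k^2\ge c_A\,n\theta_n/\tau^2 .
$$

Maximizing over $n$ gives $\max\{1/(\eta\tau),3\mu\}\ge c_A\Gamma(\tau)/\tau^2$.

*Step 3 (a direction remains unlearned).* Take

$$
\lambda=\min\Big\{1,\ \tfrac18\max\Big\{\mu,\frac1{\eta T}\Big\}\Big\}\ \ge\ c_A\frac{\Gamma(\tau)}{\tau T}.
$$

Then $\nu\sum_j\gamma_j\le\eta\nu\le1$, so Lemma 7 applies. By (21), for all $t\le T$,

$$
|1-p_t(\lambda)|\le\lambda\min\big\{\sqrt2\,\eta T,\ (1+\sqrt2)/\mu\big\}\le\tfrac12 .
$$

Every convex combination of iterates therefore has $p(\lambda)\ge1/2$, and (20) finishes the proof. ∎
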